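# SELECT, THEN SUM: THE BROADCAST DEPTH OF MERGEABLE TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lower bounds for transformers with a single shared key–value (KV) cache cut the prompt in two and use one property of attention: each side can summarize its part of a read in few bits. We study all functions with this property. Call a total function on $\Sigma^n$ *$c$-mergeable* if, for every partition of the positions, deterministic $c$-bit summaries of the two sides determine its value, and let $\ell=\lceil\log_2(n|\Sigma|)\rceil$. We prove that every such function is computed exactly by $O(c^4\ell^2)$ adaptive searches for a token, followed by one sum of vectors in $\{-1,0,1\}^{O(c\ell)}$. A structure theorem of this kind was known for constant $c$. In the typed KV-sharing model of Anonymous (2026), where token-wise maps and indexer scores are arbitrary and attention sums are exact, it follows that two KV generations compute every $c$-mergeable function at read bandwidth $\mathrm{poly}(c,\ell)$. This includes every order-invariant function computed by a $c$-bit recurrent network. One generation is not enough. For a randomly chosen $O(\log^2 n)$-mergeable function of $n$ bits, one generation of per-token keys without sliding windows needs read bandwidth $\Omega(n)$, whatever the depth and the weights. No two-party cut of the prompt proves more than $O(\log^2 n)$ for this function.

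## 1 INTRODUCTION

A transformer that shares keys and values across layers (Brandon et al., 2024; Sun et al., 2024) consults its cache often and writes it rarely. Anonymous (2026) count the writes by the *broadcast depth* $\beta$, the number of KV generations that global attention reads. They show that $\beta=1$ is a real restriction. Without sliding windows, the inner product of two $N$-bit blocks needs read bandwidth $N/2$ with one generation and $O(\log N)$ with two. Their proof gives each of two players one side of the prompt. A player describes her share of a dense read by partial sums, and her share of a sparse read by a top-$k$ list.

How far does this method reach? One may ask whether sums and selections are the only operations that split across every cut. One may also ask whether a single generation handles every task that splits in this way, since cuts say nothing about such tasks. The first answer is yes, up to polynomial factors. The second is no: at polylogarithmic bandwidth, this class of tasks needs exactly two generations.

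**Contributions.** The results on transformers concern one forward pass in the model of Section 2, with arbitrary token-wise maps and indexer scores and with exact attention sums.

1. **Selections and one sum are universal** (Theorem 3.1). Every total $c$-mergeable function is computed by $O(c^4\ell^2)$ searches and one sum of dimension $O(c\ell)$. No symmetry or algebraic structure is assumed.
2. **Two generations suffice** (Theorem 4.1). Every such function is computed at broadcast depth 2 and read bandwidth $O(c^8\ell^6)$, without padding or sliding windows. Merging summaries up a tree of polylogarithmic fan-in would take about $\log n/\log\log n$ generations.
3. **One generation does not, and no cut shows it** (Theorems 5.1 and 5.2). A random $O(\log^2 n)$-mergeable task needs read bandwidth $\Omega(n/W)$ with one generation of per-token keys, if the windows lie below the cache and have reach $W\le n/\log_2^2 n$. A second random task needs $\Omega(n)$ on uniform inputs when there are no windows. It costs $O(\log n)$ bits of interactive communication across every cut, and two dense layers of logarithmic size solve it.

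The upper bounds turn a few fetched tokens into counters. A change to any other token can then be traded for a small change of the counters, which makes the function additive. The lower bounds use the fact that a shared cache is written before the model knows which sum it will need.

**Related work.** The closest result is due to Szegedy (1993): functions of *constant* communication under every partition are exactly those computed by programs over a finite commutative monoid. Theorem 3.1 treats growing $c$ with polynomial loss, for one-way communication, and allows adaptive searches. Other structure theorems assume more about the function. They cover regular languages (Tesson & Thérien, 2005), XOR functions (Hatami et al., 2018), AND functions (Knop et al., 2021), and streams with deletions (Ganguly, 2008; Li et al., 2014). Feldman et al. (2010) simulate symmetric streaming algorithms by merge trees, and Liu et al. (2023) simulate general automata by transformers of logarithmic depth.

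The one-layer bounds of Sanford et al. (2023), the one-generation bounds of Anonymous (2026), and the frozen-cache bounds of arXiv:2612.12433 use partitions of the prompt. Draisma et al. (2011) show that two-party partitions can miss *randomized* multiparty hardness. Our lower bound is a counting argument. It is related to the fact that random matrices have no low-dimensional inner-product representation (Alon et al., 1985), a limitation that Weller et al. (2025) study for embedding-based retrieval. Here the model may also make many adaptive reads and decode them arbitrarily.

## 2 TYPED TRANSFORMERS AND MERGEABLE TASKS

Prompts lie in $\Sigma^n$ with $|\Sigma|\ge2$, and $\ell=\lceil\log_2(n|\Sigma|)\rceil$. We use the model of Anonymous (2026, Definitions 2.1–2.4) without its optional features, so keys and values are per token.

**Definition 2.1 (Typed KV-sharing transformer).** Position $i$ has states $h_i^{(0)},\dots,h_i^{(L)}$ of at most $D$ coordinates. The first depends on $(i,x_i)$, and the output is read from $h_n^{(L)}$. Layer $t$ applies arbitrary, position-dependent token-wise maps. It may attend locally over a window of at most $w$ positions. It may also attend globally, with at most $H$ heads of dimension at most $d$. Global queries come from $h_i^{(t-1)}$. Global keys and values come from the states $h_j^{(\sigma(t))}$, $j\le i$, for a *KV source* $\sigma(t)<t$. The attended set is one of the following.

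- *Dense:* all $j\le i$.
- *Fresh selection:* the top $k$ positions by an indexer score, with ties going to the larger position. The score is any fixed function of an indexer query computed from $h_i^{(t-1)}$ and an indexer key computed from $h_j^{(\sigma(t))}$. The layer may also select a pool of $K_{\rm pool}$ positions by a second score.
- *Re-selection or reuse:* the top $k$ of an earlier pool, or an earlier selection, made at the same position with the same source.

Stored values are *$p$-bit numbers* $a/2^b$ with integers $|a|<2^p$ and $0\le b\le p$. Each has a code of $2p$ bits. A head rounds its inner-product scores and their exponentials, sums the weights and the weighted values exactly, and rounds the ratio. A fixed sink may be added to the denominator. Each coordinate of an exact sum has a code of $4p+\lceil\log_2n\rceil+4$ bits.

The *broadcast depth* is the number of distinct KV sources. The *read bandwidth* $\mathrm{RB}$ adds up

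$$B_{\rm dense}=H(d+1)(4p+\lceil\log_2n\rceil+4)$$

for each dense layer, and $\lceil\log_2n\rceil+2p+2Dp$ for each of the $k$ entries of a fresh selection and the $K_{\rm pool}$ entries of a pool. Re-selection and reuse are free.

A *one-generation model of reach $W$* has a single source $\sigma_0$, has window 1 in every layer above $\sigma_0$, and satisfies $\sigma_0(w-1)+1\le W$. Each $h_j^{(\sigma_0)}$ then depends on at most $W$ consecutive tokens. Without sliding windows the reach is 1.

**Definition 2.2 (Mergeable function).** Let $f$ be defined on all of $\Sigma^n$. For $S\subseteq[n]$ and $u,u'\in\Sigma^S$, write $u\sim u'$ if $f(u,z)=f(u',z)$ for all $z\in\Sigma^{[n]\setminus S}$. For an integer $c\ge1$, $f$ is *$c$-mergeable* if $\sim$ has at most $2^c$ classes on every $\Sigma^S$.

Equivalently, each side of every partition has a $c$-bit summary, and the two summaries determine $f$. Taking $S=[n]$ shows that the values of $f$ can be named by $c$ bits. Examples are a single dense or top-$k$ read of the tokens with a fixed query, and the product of the tokens in a commutative monoid of size $2^c$.

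**Definition 2.3 (Select-then-sum program).** A *search* names a set $V\subseteq[n]\times\Sigma$. It returns the pair $(i,x_i)\in V$ with the largest $i$, or reports that there is none. A *$(Q,\Delta)$-program* makes at most $Q$ searches, each chosen from the earlier answers. The answers determine maps $\varphi_i:\Sigma\to\{-1,0,1\}^\Delta$. The output is a function of the answers and of $\sum_i\varphi_i(x_i)$.

**Tasks.** Both hard tasks have binary prompts and depend on a fixed matrix $M\in\{0,1\}^{n\times n}$, which a model may store in its weights. Write $\operatorname{supp}x=\{i:x_i=1\}$.

*Category parity* also depends on sets $A_1,\dots,A_n\subseteq[n]$:

$$\mathsf{CP}(x)=\bigoplus_{h\,:\ \operatorname{supp}x\subseteq A_h}\ \ \bigoplus_{i}M_{hi}x_i .$$

Thus the items in the prompt determine the relevant categories, and each category has its own rule for which items count.

In *instructed parity*, $n=2^b$, the first $b$ bits encode a number $h\in[n]$, and $\mathsf{InsP}(x)=\bigoplus_{i>b}M_{hi}x_i$.

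## 3 SELECTIONS AND ONE SUM ARE UNIVERSAL

Definition 2.2 allows unrelated summaries for different cuts, and it gives no way to cancel a token once it has been merged. Additive structure nevertheless appears after a few tokens have been fetched.

**Theorem 3.1 (Select, then sum).** *Every $c$-mergeable function on $\Sigma^n$ is computed on every input by a $(Q,\Delta)$-program with $Q=O(c^4\ell^2)$ and $\Delta=192c\ell$.*

*Proof idea.* A $c$-bit summary of $32c$ random tokens determines few of them. So a typical one-token change can be offset by changing $32c$ other random tokens. Searches either find such tokens in the prompt or rule out many candidate values. Using the offsetting fact twice, we assemble fetched tokens into counters, and we trade changes elsewhere for unit changes of the counters. Two prompts with the same total trade can then be transformed into each other one token at a time. The Steinitz lemma orders the steps so that no counter overflows (Section A). □

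**Corollary 3.2 (Linear queries).** *Every $c$-mergeable function on $\{0,1\}^n$ is determined by $O(c^4\ell^3)$ adaptive queries for integers $\sum_i\alpha_ix_i$ with $\alpha_i\in\{-1,0,1\}$.*

*Proof.* For any $V$, the number of $i$ with $(i,x_i)\in V$ is such a sum plus a constant. Binary search answers a search with $O(\ell)$ of these counts. Each coordinate of the final sum is a difference of two counts. □

In particular, this holds for every function that has an ordered binary decision diagram of width $2^c$ in every variable order. The function must be total: under a promise, one-bit summaries can coexist with $Q+\Delta=\Omega(n)$ (Proposition A.4).

## 4 TWO GENERATIONS SUFFICE

The searches of a program can all read the raw tokens. Only the final sum needs values that depend on the answers.

**Theorem 4.1 (Two generations merge).** *Every $c$-mergeable function on $\Sigma^n$ is computed on every input by a typed transformer of broadcast depth 2 and read bandwidth $O(c^8\ell^6)$, with no padding and no local attention. It has $O(c^4\ell^2)$ top-1 layers of source 0, with task-dependent indexer scores, followed by one dense layer. It has one head and precision $2\ell+2$.*

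*Proof idea.* An early position cannot see the answers that determine its summand, so a later position writes the summand for it. We split the prompt into segments of halving length and let each segment do this for the previous one (Section B). □

**Corollary 4.2 (Order-invariant recurrences).** *Suppose $f$ is invariant under permutations of the positions and is computed on all of $\Sigma^n$ by a deterministic one-pass recurrence with $c$ bits of state. Then the conclusion of Theorem 4.1 holds for $f$.*

*Proof.* Feed the tokens of $S$ to the recurrence first. The resulting state determines their class. □

## 5 ONE GENERATION DOES NOT, AND NO CUT SHOWS IT

The second generation in Theorem 4.1 serves only to write the summands. It cannot be removed.

**Theorem 5.1 (One generation cannot merge).** *Choose $A_1,\dots,A_n$ and $M$ uniformly and independently. With probability $1-o(1)$ both of the following hold.*

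*(a) $\mathsf{CP}$ is $O(\log^2n)$-mergeable.*

*(b) For every integer $1\le W\le n/\log_2^2n$, every one-generation model of reach $W$ that computes $\mathsf{CP}$ on all inputs has $\mathrm{RB}>\lfloor n/W\rfloor/200$.*

The model in (b) may have any number of layers, and all its maps and indexer scores may depend on the sets and on $M$.

*Proof idea.* Those maps are too numerous to count, so we count the sets of prompts that give the last position a fixed view. Each is a subcube cut by the equations of the dense reads. Given the dense keys and values, a large set of this kind has a short description, and it correlates with few parities. The keys and values occupy only $2n\,\mathrm{RB}$ bits, too few to suit many random rows of $M$ (Section C). □

The same argument applies to a task that an ordinary two-layer transformer solves without any indexer.

**Theorem 5.2 (One generation cannot follow an instruction).** *Let $n=2^b$.*

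*(a) For every $M$, $\mathsf{InsP}$ has a deterministic protocol of $b+2$ bits across every partition. It is computed by two dense layers of sources 0 and 1, with $H=d=1$, constant width and $p=O(\log n)$.*

*(b) For a $1-o(1)$ fraction of matrices $M$, every one-generation model without sliding windows that computes $\mathsf{InsP}$ on two thirds of all inputs has $\mathrm{RB}>n/200$.*

## 6 DISCUSSION

Table 1: Communication across the worst cut, and read bandwidth without sliding windows.

| Task | Worst cut | One generation | Two generations |
|---|---|---|---|
| inner product (Anonymous, 2026) | $\Theta(n)$ | $\Theta(n)$ | $O(\log n)$ |
| random $\mathsf{InsP}$ | $O(\log n)$, interactive | $\Omega(n)$ | $O(\log n)$ |
| random $\mathsf{CP}$ | $O(\log^2n)$, one-way | $\Omega(n)$ | $\operatorname{polylog}n$ |
| any $c$-mergeable task | $c$, one-way | can be $\Omega(n)$ | $O(c^8\ell^6)$ |

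These are statements about expressiveness. The maps in Theorem 4.1 need not be efficiently computable, and its exponents are not optimized. Theorem 3.1 covers one-way summaries and not interactive protocols. The hard tasks are random rather than explicit. Section D states the resulting questions.

**Takeaway.** In this model:

- any total, deterministic read that splits cheaply across every cut reduces to selections and one sum;
- a second generation lets the model choose what to sum after it has selected;
- that choice can be worth linear bandwidth even when every cut is cheap.

## A PROOFS FOR SECTION 3

The proof borrows three devices. Resolving a constant fraction of the remaining objects with a small sample follows Clarkson (1995). Lemma A.3 is a container argument in the style of Kleitman & Winston (1982). Eisenbrand & Weismantel (2018) use the following fact to keep a sum inside a small box, as we do. It is the only theorem we import.

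**Fact A.1 (Steinitz lemma; Grinberg & Sevast'yanov, 1980).** *For any norm on $\mathbb R^\Delta$, finitely many vectors of norm at most 1 that sum to zero can be ordered so that every partial sum has norm at most $\Delta$.*

Fix a $c$-mergeable $f$ and an input $x$, and set

$$r=32c,\qquad \Delta=6r\ell,\qquad K=2\Delta+2,\qquad m=r+2Kr^2,\qquad \eta=\frac1{4rm}.$$

### A.1 Edits and absorption

An *edit* is a triple $e=(i,a,b)$ with $i\in[n]$ and distinct $a,b\in\Sigma$. Its *reverse* is $\bar e=(i,b,a)$. It is *available* if $x_i=a$. A set of edits is *symmetric* if it is closed under reversal.

Let $P=((i_j,a_j,b_j))_{j\le r}$ be a list of edits at distinct positions. For $z\in\{0,1\}^r$, let $P[z]$ assign $a_j$ to position $i_j$ if $z_j=0$, and $b_j$ if $z_j=1$. A list $P$ *absorbs* $e=(i,a,b)$ if all $r+1$ positions are distinct and, for some *witness* $z$,

$$(a,P[0])\sim(b,P[z]).\tag{A.1}$$

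Here the first component is the token at position $i$. By Definition 2.2, either side of (A.1) may replace the other in any prompt without changing $f$.

**Lemma A.2 (Random lists absorb).** *Let $E$ be a nonempty symmetric set of edits with at most $2\eta|E|$ edits at any one position. For independent uniform $e\in E$ and $P\in E^r$, the list $P$ absorbs $e$ with probability at least $15/16$.*

*Proof.* Write $e_0=e$ and $P=(e_1,\dots,e_r)$. Two of the positions coincide with probability at most $r(r+1)\eta\le1/32$.

Condition on distinct positions and on the unordered pairs $\{e_j,\bar e_j\}$. These pairs span a cube of $2^{r+1}$ assignments. Because $E$ is symmetric, the starting assignment $u=(a_0,\dots,a_r)$ is uniform in this cube. The relation $\sim$ splits the cube into at most $2^c$ parts. Call a coordinate *frozen* if it is constant on the part containing $u$.

A part with $t$ frozen coordinates has probability at most $2^{-t}$. So the expected number of frozen coordinates is at most the entropy of the part, which is at most $c$. Conditioned only on distinct positions, the $r+1$ edits are exchangeable. Hence coordinate 0 is frozen with probability at most $c/(r+1)\le1/32$. If it is not frozen, the part contains an assignment with $b_0$ in coordinate 0, and this is (A.1). □

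**Lemma A.3 (Find or exclude).** *Let $E$ be a nonempty set of edits, and let $\mathcal G$ contain at least half of $E^r$. At most $r$ searches produce either a list in $\mathcal G$ whose edits are all available, or a set $U\subseteq E$ with $|U|\ge|E|/(4r)$ that contains no available edit.*

*Proof.* For a partial list $P$, let $v(P)$ be the fraction of its completions that lie in $\mathcal G$. Start from the empty list, and maintain $v(P)\ge\frac12-\frac{|P|}{4r}$. While $|P|<r$, let

$$U=\{e\in E:\ v(P,e)\ge v(P)-1/(4r)\}.$$

Since $v(P)$ is the average of $v(P,e)$, we have $v(P)\le|U|/|E|+v(P)-1/(4r)$. Thus $|U|\ge|E|/(4r)$.

Search for $\{(i,a):(i,a,b)\in U\text{ for some }b\}$. If nothing is found, return $U$. Otherwise append an edit of $U$ that starts at the pair found. After $r$ steps $v(P)\ge1/4$, so $P\in\mathcal G$. □

### A.2 Proof of Theorem 3.1

The program keeps candidate sets $\Sigma_i\ni x_i$, initially $\Sigma$. It also marks some edits as *priced*, always together with their reverses. Let $E$ be the symmetric set of unpriced edits $(i,a,b)$ with $a,b\in\Sigma_i$. The program runs in phases until $E$ is empty, and makes every arbitrary choice by a fixed rule.

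**Step 1: one phase.** If some position $i$ carries more than $\eta|E|$ edits of $E$, read $x_i$ with one search and set $\Sigma_i=\{x_i\}$. This is a *heavy* phase.

Otherwise, let $E'$ be the set of $e\in E$ such that each of $e$ and $\bar e$ is absorbed by at least $3/4$ of the lists in $E^r$. By Lemma A.2 and Markov's inequality, at most a quarter of the edits are absorbed by fewer lists than that. So $|E'|\ge|E|/2$. The set $E'$ is symmetric and has at most $2\eta|E'|$ edits at any position. Apply Lemma A.3 repeatedly, as follows.

1. Find an available list $G\in(E')^r$ that absorbs at least half of $E'$. By Lemma A.2 for $E'$ and Markov's inequality, at least $7/8$ of $(E')^r$ qualifies.
2. For each $g\in G$, find $K$ available lists in $E^r$ that absorb $g$, and $K$ that absorb $\bar g$. Each list must avoid the positions of all lists found earlier in the phase. There are at most $m$ such positions, so a fraction at least $3/4-rm\eta=1/2$ of $E^r$ qualifies.

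The phase makes at most $m$ searches. It ends in one of two ways.

- It *fails* if some application returns a set $U$. For each $(i,a,b)\in U$, delete $a$ from $\Sigma_i$. Discard the lists found in the phase. This removes at least $|E|/(8r)$ edits from $E$.
- It *succeeds* if all lists are found. *Reserve* their $m$ positions by setting $\Sigma_i=\{x_i\}$ there. Mark as priced the edits of $E$ that $G$ absorbs, and their reverses. This removes at least $|E|/4$ edits from $E$.

Reserved positions carry no further edits of $E$. So different successful phases reserve disjoint sets.

**Step 2: the number of searches.** Initially $|E|\le n|\Sigma|^2\le4^\ell$. There are therefore at most $1+\log_{4/3}4^\ell\le6\ell$ successful phases, $O(r\ell)$ failed phases and $O(\ell/\eta)$ heavy phases. The total number of searches is $O(rm\ell)=O(c^4\ell^2)$.

**Step 3: counters.** Each edit $g=(i,a,b)$ in the list $G$ of a successful phase defines a *counter* with $2K+1$ cells. A cell is a set of reserved positions with two settings, labelled 0 and 1.

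- The *hub* is position $i$. Setting 0 is $a$ and setting 1 is $b$.
- A list $P$ found for $g$, with witness $z$, has setting 1 equal to $P[0]$ and setting 0 equal to $P[z]$.
- A list $P$ found for $\bar g$, with witness $z$, has setting 0 equal to $P[0]$ and setting 1 equal to $P[z]$.

The two settings of a list may be the same assignment, which does no harm. All cells are disjoint, and there are $\Delta'\le6r\ell=\Delta$ counters. The *charge* of a counter is the number of its cells labelled 1. All lists are available, so $x$ corresponds to a labelling in which every charge is $K$.

By (A.1), exchanging the label of a hub with that of another cell of its counter does not change $f$, whatever the remaining tokens are. These exchanges generate all permutations of the cells of the counter. So $f$ depends on the labelling only through the charges. Write $F(y,\kappa)$ for its value when the unreserved positions hold $y$ and the charge vector is $\kappa\in\{0,\dots,2K+1\}^{\Delta'}$.

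**Step 4: prices.** Consider a pair $e,\bar e$ priced in a phase with list $G$, at a position $i$ that is never reserved. Name the pair so that $G$ absorbs $e=(i,a,b)$, with witness $z$. Let $\pi(e)\in\{0,1\}^{\Delta'}$ equal $z$ on the counters of that phase and 0 elsewhere. Put $\pi(\bar e)=-\pi(e)$.

Let $\kappa\in\{1,\dots,2K\}^{\Delta'}$. Such charges can be realized with any prescribed labels on the hubs.

- If $y_i=a$, label the hubs of $G$ by 0 and apply (A.1) from left to right. The token becomes $b$ and the charges become $\kappa+\pi(e)$.
- If $y_i=b$, label these hubs by $z$ and apply (A.1) from right to left. The token becomes $a$ and the charges become $\kappa-\pi(e)$.

Thus, if a priced edit $e'$ turns $y$ into $y'$, then

$$F(y,\kappa)=F(y',\kappa+\pi(e'))\qquad\text{for all }\kappa\in\{1,\dots,2K\}^{\Delta'}.\tag{A.2}$$

**Step 5: the sum.** At the end $E$ is empty, so every edit between two values of a candidate set is priced. Fix $o_i\in\Sigma_i$. Let $\varphi_i(a)=\pi(i,a,o_i)$ for $a\in\Sigma_i\setminus\{o_i\}$, and $\varphi_i(a)=0$ otherwise. All of this is determined by the answers to the searches.

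Take $y,y'\in\prod_i\Sigma_i$ with $\sum_i\varphi_i(y_i)=\sum_i\varphi_i(y'_i)$. Both agree with $x$ on the reserved positions. The vectors $\varphi_i(y_i)-\varphi_i(y'_i)$, over the unreserved $i$, have sup norm at most 2 and sum to zero. By Fact A.1 they can be ordered so that every partial sum has sup norm at most $2\Delta$.

Visit the positions in this order. At position $i$, change $y_i$ to $o_i$ and then $o_i$ to $y'_i$, skipping trivial changes. Before every edit, each charge lies within $2\Delta+1=K-1$ of $K$, so (A.2) applies. At the end every charge is $K$ again. Hence $f(y)=f(y')$.

Since $x\in\prod_i\Sigma_i$, the answers and $\sum_i\varphi_i(x_i)$ determine $f(x)$. Padding the vectors with zeros gives dimension $\Delta=192c\ell$. □

### A.3 Totality is needed

**Proposition A.4.** *For odd primes $n$ there is a partial Boolean function on $\mathbb F_n^n$ that has one-bit summaries across every partition, but whose programs all have $Q+\Delta=\Omega(n)$.*

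*Proof.* Promise that $x$ lists the values of a polynomial of degree below $n/2$. The larger side of any partition determines $x$, so it can send the value of any Boolean function of $x$. There are $2^{n^{(n+1)/2}}$ such functions. A $(Q,\Delta)$-program, with its output tables, is described by $n^{O(Q+\Delta+1)}$ bits. □

## B CONSTRUCTIONS

**Exact sums.** Take $p=2\ell+2$, a zero query, and integer values of absolute value at most $2^\ell$. Every weight is 1, so a head returns the rounded average of the attended values. All multiples of $2^{-\ell-1}$ in $[-2^\ell,2^\ell]$ are $p$-bit numbers, so the rounding error is below $1/(2n)$. A position that knows how many entries it attends to therefore recovers their exact sum.

**Proof of Theorem 4.1.** Position $i$ has *distance* $\delta=n-i+1$. For $0\le j\le\lfloor\log_2n\rfloor$, let $I_j$ contain the positions with $2^j\le\delta<2^{j+1}$. Let $f_j$ map an assignment on $I_j$ to its class under $\sim$.

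The values of the $f_j$ determine $f$, since segments can be replaced by equivalent ones in turn. Each $f_j$ is $c$-mergeable, since equivalent assignments on $S\subseteq I_j$ stay equivalent when both are extended in the same way. Theorem 3.1 gives each $f_j$ a $(Q,\Delta)$-program.

*Layers $1,\dots,Q$ (source 0).* For $j\ge1$, every position of $I_{j-1}$ runs the searches for $f_j$. All of $I_j$ lies in its past. The indexer query holds its position and the answers so far. The indexer key and the value of position $i'$ encode $(i',x_{i'})$ as an integer in $[1,2^\ell]$. The score is 1 if this pair lies in the set being searched, and 0 otherwise. A top-1 read returns one pair exactly. The token-wise map records the pair if it lies in the set, and records 0 if not. All positions of $I_{j-1}$ obtain the same answers, and hence the same maps $\varphi_i$.

*Layers $Q+1$ and $Q+2$ (source 0).* In the same way, the position at distance $\delta$ fetches the tokens at distances $2\delta$ and $2\delta+1$, where these exist. Each token of $I_j$ is fetched by exactly one position of $I_{j-1}$.

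*Layer $Q+3$ (dense, source $Q+2$).* A value vector has one slot of $Q+\Delta$ coordinates for each $j\ge1$. A position of $I_{j-1}$ writes the sum of $\varphi_i(x_i)$ over its fetched tokens into the last $\Delta$ coordinates of slot $j$. The position at distance $2^{j-1}$ also writes the answers into the first $Q$. All other coordinates are zero. The last position recovers the exact total, which gives $f_j$ for every $j\ge1$. It knows $f_0$ from its own token, so it outputs $f(x)$.

The width and the head dimension are $O(\ell(Q+\Delta))=O(c^4\ell^3)$. Each of the $O(c^4\ell^2)$ layers therefore has bandwidth $O(c^4\ell^4)$. □

**Proof of Theorem 5.2(a).** The players announce the instruction bits that they hold, and then one partial parity each.

In the transformer, layer 1 sums the values $2^{j-1}x_j$ over $j\le b$, with value 0 at the other positions. Each position $i>b$ thus learns $h$ and stores $M_{hi}x_i$. Layer 2 sums the stored bits, and the last position outputs their parity. □

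## C LOWER BOUNDS

A *subcube* is a set of binary prompts obtained by fixing some coordinates. The other coordinates are *free*.

**Lemma C.1 (One cache serves few parities).** *Let $J\subseteq[n]$ consist of $N\ge800$ positions that are pairwise at least $W$ apart. Let $C_1,\dots,C_n$ be subcubes of $\{x:\operatorname{supp}x\subseteq J\}$, with free sets $F_h$ of size at least $N/3$. For uniform $M$, put $\chi_h(x)=\bigoplus_{i\in F_h}M_{hi}x_i$. Say that a model* serves $h$ *if it outputs $\chi_h$ on at least $7/12$ of $C_h$. With probability at least $1-2^{-nN/50}$, no one-generation model of reach $W$ with $\mathrm{RB}\le N/200$ serves $n/6$ or more indices.*

*Proof.* Put $R=\lfloor N/200\rfloor$, and consider only prompts supported in $J$. We may assume that the model outputs bits. Each state $h_j^{(\sigma_0)}$ depends on at most one coordinate in $J$, which we call the *controlling bit* of $j$. If there is none, we take that bit to be 0.

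**Step 1: cache tables.** The *cache table* $\mathcal K$ of a model lists $p$, $H$, $d$ and the number of dense layers. It also lists the key and the value of every dense head at every position, for both values of the controlling bit. It is empty if there is no dense layer. One dense layer contributes $2n\cdot4Hdp\le2nB_{\rm dense}$ bits. Hence the models with $\mathrm{RB}\le R$ have at most

$$(R+1)^4\,2^{2nR}\tag{C.1}$$

different cache tables.

**Step 2: transcripts.** The *transcript* of a prompt consists of the controlling bit of position $n$ and the results of that position's reads. For a dense layer, record the exact numerators and denominators. For a fresh selection, record the positions in the selection and in any pool, with their controlling bits. There are at most $2^{R+1}$ transcripts.

Layers above $\sigma_0$ have window 1, and re-selection and reuse see only recorded entries. By induction on the layers, the transcript determines all states of position $n$ from layer $\sigma_0$ on. In particular it determines the global queries and the output.

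Fix a transcript $\tau$ that occurs, and hence its queries. By the same induction, a prompt has transcript $\tau$ exactly when its controlling bit at $n$ matches and these fixed queries return the recorded results.

A fixed selection query returns a recorded set exactly when two conditions hold: the members have the recorded bits, and every other position ranks below the lowest member. Given the first condition, the second is a conjunction of conditions on single bits. This is true for every indexer score. So the prompts with transcript $\tau$ form a set $Z\cap Y$, where $Z$ is a subcube and $Y$ is the set on which the dense queries return the recorded sums.

Given $\mathcal K$, the set $Y$ is described by those queries and sums. A dense layer needs $2Hdp\le B_{\rm dense}$ bits for its queries and $B_{\rm dense}$ bits for its sums. Thus $Y$ lies in a family $\mathcal Y(\mathcal K)$ of at most $2^{2R}$ sets, and this family depends only on $\mathcal K$.

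**Step 3: a short list for each row.** Suppose the model serves $h$. Its $\pm1$ output then has correlation at least $1/6$ with $(-1)^{\chi_h}$ on $C_h$. The output is constant on each transcript, so some transcript satisfies

$$\Big|\mathbb E_{x\in C_h}\big[\mathbf 1_{Z\cap Y}(x)\,(-1)^{\chi_h(x)}\big]\Big|\ \ge\ 2^{-R-4}.\tag{C.2}$$

In particular, $Z\cap C_h$ has density at least $2^{-R-4}$ in $C_h$. It therefore fixes at most $R+4\le N/100$ coordinates of $F_h$. The binary entropy of $0.01$ is below $0.081$, so the number of such subcubes is at most

$$\sum_{j\le N/100}\binom Nj2^j\le2^{0.091N}.$$

For each such subcube and each $Y\in\mathcal Y(\mathcal K)$, Parseval's identity leaves at most $2^{2R+8}$ parities that satisfy (C.2). So the restriction of row $h$ of $M$ to $F_h$ belongs to a list $\mathcal L(\mathcal K,h)$ of size at most

$$2^{0.091N}\cdot2^{2R}\cdot2^{2R+8}\le2^{0.111N+8}\le2^{N/8}.$$

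This list is defined without reference to $M$.

**Step 4: union bound.** Fix $\mathcal K$. Row $h$ lies in its list with probability at most $2^{N/8-N/3}\le2^{-N/5}$, independently for different $h$. At least $n/6$ rows do so with probability at most $2^{n-nN/30}$. Summing over the tables in (C.1) bounds the failure probability by

$$(R+1)^4\,2^{nN/100+n-nN/30}\ \le\ 2^{2n-7nN/300}\ \le\ 2^{-nN/50}.\qquad\square$$

**Proof of Theorem 5.1.** *Part (a).* Let $t=\lceil3\log_2n\rceil$. The probability that some $t$ positions all lie in the same $t$ sets $A_h$ is at most $n^{2t}2^{-t^2}\le n^{-t}$. Suppose this does not happen.

A side that holds fewer than $t$ ones lists them. Otherwise, fewer than $t$ of the sets contain all its ones. It then lists these indices $h$, each with its partial parity $\bigoplus_iM_{hi}x_i$. In both cases the summary has $O(\log^2n)$ bits and determines the class of the side.

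*Part (b).* For each $W$ in the range, let $J$ be the set of multiples of $W$ in $[n]$. Then $N=\lfloor n/W\rfloor\ge\lfloor\log_2^2n\rfloor$. By Chernoff bounds, except with probability $n^3e^{-\Omega(\log^2n)}$, all such $J$ and all $h\ne h'$ satisfy

$$|A_h\cap J|\ge N/3,\qquad |(A_h\setminus A_{h'})\cap J|\ge N/8.$$

Fix such sets, and let $C_h=\{x:\operatorname{supp}x\subseteq A_h\cap J\}$. A uniform $x\in C_h$ has its support inside another $A_{h'}$ with probability at most $n2^{-N/8}=o(1)$. Otherwise $\mathsf{CP}(x)=\chi_h(x)$. So, for large $n$, a model that computes $\mathsf{CP}$ serves every $h$. Apply Lemma C.1 and take a union bound over $W$. □

**Proof of Theorem 5.2(b).** Take $W=1$ and $J=[n]$, and let $C_h$ fix the instruction to $h$. These subcubes partition the inputs into equal parts, and $\mathsf{InsP}=\chi_h$ on $C_h$. A model that serves a fraction $\gamma$ of the indices has accuracy at most $\gamma+\frac7{12}(1-\gamma)$. Accuracy $2/3$ forces $\gamma\ge1/5$, and Lemma C.1 applies. □

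## D OPEN PROBLEMS

- *Interactive cuts.* Does deterministic two-way communication $c$ under every partition imply $\mathrm{poly}(c,\ell)$ adaptive linear queries, for total Boolean functions? Converting the protocols to one-way summaries costs an exponential in $c$.
- *Restricted indexers.* Theorem 4.1 uses arbitrary indexer scores. It is open whether a constant number of generations suffices with inner-product scores of polylogarithmic dimension. Theorems 5.1 and 5.2 hold for either kind.
- *Explicit tasks.* Is there an explicit function on binary prompts that is polylogarithmically mergeable but needs polynomial read bandwidth with one generation?
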